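# Terminal Ingredients Without Stabilizability: Governing Nonlinear Systems Along Small Periodic Orbits

Claude

*Autonomous unpublished manuscript*

**Abstract**—Governors that connect a path planner to Model Predictive Control (MPC) require a local stabilizing controller at every equilibrium on the path. We show how to dispense with this requirement. Consider a smooth discrete-time plant and a compact set of equilibria, each of which has no uncontrollable mode at 1 and is either linearly stabilizable or accessible to finite order. We prove that this set can be approximated arbitrarily well by a continuous family of periodic orbits with stabilizable linearizations and a period independent of the accuracy. Without disturbances, a Path Feasibility Governor built on these orbits is safe and traverses every continuous path in the set with a horizon of one period. If the plant is analytic, the set is connected and 0 is not an uncontrollable mode, then accessibility at one equilibrium suffices, and the period depends only on the numbers $n$ of states and $m$ of inputs. It can be taken as $2n(n+m+1)$ when no uncontrollable mode lies on the unit circle. As an application, an analytic plant in normal form with no zero at 0 or 1 can cross an analytic corridor of zero width with a horizon that depends only on $n$, however unstable its zero dynamics. It needs only some room and a controllable linearization at the two ends.

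## I. Introduction

Motion planning is usually split in two. A planner finds a path of admissible equilibria, and a feedback controller moves the plant along it. Zhang, Liu and Liao-McPherson [1] joined these layers rigorously with the Path Feasibility Governor (PathFG), which extends the feasibility governor of [2]. They show that a short-horizon MPC can follow any planned path, provided that *terminal ingredients* exist at every reference. These are a local controller, a Lyapunov function and an invariant neighborhood of the equilibrium. Their Remark 1 notes that such ingredients must in general be found case by case.

The same hypothesis runs through the literature. MPC for tracking [3], reference-generic terminal ingredients [4] and LQR-trees [5] rely on local stabilization along the reference. A recent governor for non-convex environments starts from a prestabilized linear plant [6]. Quasi-static deformation [7] uses control over the unstable modes at each equilibrium it passes.

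The hypothesis can fail. A single-input plant typically has a curve of equilibria, and an unstable mode may become uncontrollable somewhere on it [8]. The planner cannot go around such a point. In a narrow corridor, the only remaining freedom is the timing along the path, and then *every* equilibrium may be impossible to stabilize or even to leave. This raises the question of whether the architecture of [1] applies to such plants, and with what horizon.

In this work, we show that it does, once equilibria are replaced by arbitrarily small periodic orbits.

1. For smooth plants, a compact set of equilibria with no uncontrollable mode at 1, each stabilizable or accessible, has a continuous approximation by stabilizable periodic orbits. The period does not depend on the accuracy (Theorem 1).
2. For analytic plants with no uncontrollable mode at 0 or 1 on a connected reference set, one accessible reference suffices. The period then depends only on the dimensions (Theorem 2).
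3. The resulting PathFG is safe and convergent for the nominal plant. It needs neither globally optimal plans nor a continuous value function (Theorem 3).
4. Analytic plants in normal form with no zero at 0 or 1 can cross analytic corridors of zero width, given room and linear controllability at the ends (Theorem 4).

The closest ideas come from geometric control. Coron's return method stabilizes driftless systems using periodic trajectories with controllable linearizations [9]. There, time reversal closes the trajectories. Generic inputs are known to give controllable linearizations, also in the presence of parameters [10]–[12], and our Lemma 1 is a dimension count of that kind. Accessibility at equilibria of analytic discrete-time systems is studied in [13], and controllability near hyperbolic sets in [14]. Periodic artificial references appear in MPC in [15], where their stabilizability is assumed. Our contribution is to close the trajectories in the presence of drift, continuously over the whole reference set and with one explicit period. No hyperbolicity is required, and uncontrollable modes may move through roots of unity.

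Using the timing along a path to handle unstable zero dynamics is also an established idea [16]–[18]. Those works study tracking errors that are small in norm or asymptotically, and [18] uses averaging under geometric conditions on the path. Theorem 4 gives zero error away from the endpoints, with no geometric condition on the analytic path.

Our results are existence theorems. We do not bound the arrival time or the size of the terminal sets.

Section II formulates the problem, Section III describes the controller, and Section IV states its properties. Section V treats corridors, and Section VI gives examples and obstructions. The proofs are in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean norm. Smooth means $C^\infty$, and analytic means real analytic. For an input word $w=(u_0,\dots,u_{T-1})$, $\varphi_T(x,w)$ is the state reached from $x$ after $T$ steps.

## II. Problem Formulation

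Consider the plant
$$x_{k+1}=f(x_k,u_k),\qquad (x_k,u_k)\in\mathcal C\subset\mathbb R^n\times\mathbb R^m, \tag{1}$$
where $\mathcal C$ is compact, possibly non-convex, and $f$ is smooth near $\mathcal C$. At an equilibrium $e=(\bar x,\bar u)$ with linearization $(A,B)$, the set of uncontrollable modes is
$$\Sigma(e):=\{\lambda\in\mathbb C:\operatorname{rank}[A-\lambda I\;\;B]<n\}.$$
We call $e$

- *regular* if $1\notin\Sigma(e)$;
- *stabilizable* if $\Sigma(e)$ lies in the open unit disk;
- *$M$-accessible* if some $n\times n$ minor of $\partial_w\varphi_M(\bar x,w)$ has a nonzero derivative in $w$, of some order $\ge0$, at $w=(\bar u,\dots,\bar u)$.

All three conditions are open. An $M$-accessible equilibrium is also $(M+1)$-accessible, and a controllable linearization implies $n$-accessibility. For analytic $f$, $M$-accessibility means that inputs arbitrarily close to $\bar u$ reach an open set of states from $\bar x$ in $M$ steps. That set need not contain $\bar x$.

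The regular equilibria form a manifold of dimension $m$. By Sard's theorem, all equilibria are regular after adding almost any constant vector to $f$.

**Assumption 1.** The reference set $\mathcal R\subset\operatorname{Int}\mathcal C$ is a compact set of regular equilibria. For some $M\geq1$, every $e\in\mathcal R$ is stabilizable or $M$-accessible.

The planner may return any continuous path $p:[0,1]\to\mathcal R$.

*Control objectives:* design a governor and an MPC, with a horizon independent of $p$ and of the distance from $\mathcal R$ to $\partial\mathcal C$, that achieve

1. Safety: the constraint in (1) holds at all times;
2. Convergence: the plant converges to $p(1)$ if this target is stabilizable, and otherwise to a periodic orbit as close to it as desired.

## III. Controller Design

### A. Periodic References

A *$T$-cycle* is a pair $(x,w)$ with $\varphi_T(x,w)=x$. We identify it with its periodic sequence of states and inputs, so it is also a cycle for every multiple of $T$. An equilibrium is a constant cycle.

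A cycle is *stabilizable* if the pair $(\partial_x\varphi_T,\partial_w\varphi_T)$ is stabilizable. It is *controllable* if $\partial_w\varphi_T$ has rank $n$. Both properties are open and persist when $T$ is replaced by a multiple.

**Definition 1.** A *lift* of $\mathcal R$ with period $P$ and accuracy $\epsilon$ is a continuous map $e\mapsto(\hat x_e,\hat w_e)$ from $\mathcal R$ to the stabilizable $P$-cycles, such that every state–input pair of the cycle is within $\epsilon$ of $e$.

Suppose that a lift is given, with $\epsilon$ less than the distance from $\mathcal R$ to $\partial\mathcal C$. Its existence is the subject of Theorem 1.

### B. Nonlinear MPC

Let $F:=\varphi_P$, and let $\mathcal Z$ be the compact set of $(x,w)$ whose $P$ state–input pairs all lie in $\mathcal C$. The cycles of the lift are equilibria of $F$ in the interior of $\mathcal Z$.

Let $S_e$ and $G_e$ be the LQR cost and gain matrices, with identity weights, for the linearization of $F$ at $(\hat x_e,\hat w_e)$. They depend continuously on $e$, because this linearization is continuous and stabilizable. Define
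$$\ell(x,w,e):=\|x-\hat x_e\|^2+\|w-\hat w_e\|^2,$$
$$V(x,e):=2(x-\hat x_e)^\top S_e(x-\hat x_e),\qquad \kappa(x,e):=\hat w_e-G_e(x-\hat x_e).$$
Under the linearized dynamics and $\kappa$, the function $V$ decreases by $2\ell$. The nonlinear correction is $O(\|x-\hat x_e\|^3)$, uniformly in $e$. Hence there is $c>0$ such that $V(x,e)\le c$ implies
$$(x,\kappa)\in\mathcal Z,\qquad V(F(x,\kappa),e)-V(x,e)\le-\ell(x,\kappa,e). \tag{2}$$

The MPC runs every $P$ samples with a horizon of $N\ge1$ periods. At update $j$, with reference $e_j=p(s_j)$, it considers the problem
$$\begin{gathered}\min\ \ V(\xi_N,e_j)+\sum_{i=0}^{N-1}\ell(\xi_i,w_i,e_j)\\ \text{s.t. }\ \xi_0=x_{jP},\quad \xi_{i+1}=F(\xi_i,w_i),\quad(\xi_i,w_i)\in\mathcal Z,\quad V(\xi_N,e_j)\le c,\end{gathered}\tag{3}$$
and applies the word $w_0$.

As in suboptimal MPC [19], the solver may return any feasible plan that meets two conditions.

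- For $j\ge1$, its cost is at most that of the previous plan, shifted by one period and completed with $\kappa(\cdot,e_j)$.
- If $V(x_{jP},e_j)\le c$, its cost is at most $V(x_{jP},e_j)$.

By (2), applying $\kappa$ throughout achieves the second bound.

### C. Path Feasibility Governor

The governor is that of [1], applied to $F$. Starting from $s_0=0$, and with $\xi_{N|j}$ the final state of plan $j$, it sets
$$s_{j+1}:=\max\{s\in[0,1]:V(\xi_{N|j},p(s))\le c\}. \tag{4}$$

**Remark 1.** The ingredients are defined on all of $\mathcal R$, before any path is chosen. The planner needs no knowledge of the cycles, and it may replan from the current reference without losing feasibility.

## IV. Theoretical Analysis

The first theorem shows that lifts exist.

**Theorem 1 (Periodic References).** Let Assumption 1 hold, and let $\mathcal R_0\subseteq\mathcal R$ be a closed, possibly empty, set of stabilizable equilibria. Put $T_0:=(n+m+1)M$, and choose $P$ in either of the following ways:

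A) $P$ is the product of any $n(m+1)+1$ distinct primes, each at least $T_0$;

B) $P\ge T_0$ is an integer with $\lambda^P\ne1$ for all $\lambda\in\Sigma(e)$ and $e\in\mathcal R$.

Then, for every $\epsilon>0$, there is a lift of $\mathcal R$ with period $P$ and accuracy $\epsilon$ that assigns to each $e\in\mathcal R_0$ its constant cycle.

If $\mathcal R_0=\emptyset$ and every $e\in\mathcal R$ is $M$-accessible with $0\notin\Sigma(e)$, all cycles of the lift can be chosen controllable.

*Proof.* See Appendix A.

Choice A is always available but is very large. Choice B allows $P=T_0$ whenever no uncontrollable mode lies on the unit circle.

For analytic plants, accessibility needs checking at only one point, and $M$ is universal.

**Theorem 2 (Analytic Plants).** Let $f$ be analytic, and let $\mathcal R\subset\operatorname{Int}\mathcal C$ be a compact connected set of equilibria with $0,1\notin\Sigma(e)$ for all $e\in\mathcal R$. If one equilibrium of $\mathcal R$ is $M$-accessible for some $M$, then all are $2n$-accessible.

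Consequently, Theorem 1 holds with a period that depends only on $n$ and $m$. If no uncontrollable mode lies on the unit circle, it holds with $P=2n(n+m+1)$.

*Proof.* See Appendix B.

The condition $0\notin\Sigma(e)$ always holds when (1) is obtained by sampling a differential equation.

**Theorem 3 (Safety and Convergence).** Take a lift as in Section III, any $N\ge1$ and any continuous $p:[0,1]\to\mathcal R$. Suppose that (3) is feasible at $j=0$, which holds for all $x_0$ near $\hat x_{p(0)}$. Then:

1. problem (3) is feasible at every update, and $(x_k,u_k)\in\mathcal C$ for all $k$;
2. $s_j=1$ after finitely many updates;
3. the plant converges exponentially to the cycle assigned to $p(1)$, which is locally exponentially stable for the closed loop with $s=1$.

*Proof.* See Appendix C.

Including the stabilizable targets of interest in $\mathcal R_0$ meets both control objectives. Shrinking $\mathcal C$ to a neighborhood of the path gives the following consequence.

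**Corollary 1.** Let $f$ be analytic, and let $p$ be a continuous path of equilibria along which $0,1\notin\Sigma$. Suppose that the linearization is controllable at $p(0)$ and stabilizable at $p(1)$. Then, for every neighborhood of the path, there is a PathFG that steers all states near the start to the target without leaving that neighborhood. Its horizon depends only on $n$ and $m$.

No intermediate equilibrium needs to be stabilizable, by any kind of feedback.

## V. Motion Planning Through Corridors of Zero Width

We now let the clearance vanish. Consider a plant in the normal form
$$\eta^+=q(x,u),\qquad (y^i)^+=y^{i+1}\ \ (0\le i<\nu-1),\qquad (y^{\nu-1})^+=u. \tag{5}$$
Its state is $x=(\eta,y^0,\dots,y^{\nu-1})\in\mathbb R^n$, and its position is $y^0\in\mathbb R^d$. The *zeros* at an equilibrium are the eigenvalues of $\partial_\eta q$.

Let $\gamma:[0,1]\to\mathbb R^d$ be a path, and let $e(s)$ be a continuous family of equilibria with position $\gamma(s)$. Given $\epsilon>0$, call $(x,u)$ *admissible* if

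- it is within $\epsilon$ of some $e(s)$, and
- its position lies exactly on $\gamma([0,1])$, or within $\epsilon$ of $\gamma(0)$ or $\gamma(1)$.

**Theorem 4 (Exact Passage).** Let $q$ be analytic, and let $\gamma$ be analytic on a neighborhood of $[0,1]$. Suppose that no $e(s)$ has a zero at 0 or 1, and that the linearizations at $e(0)$ and $e(1)$ are controllable. Let $P$ be the product of $2n+1$ distinct primes, each at least $2n(n+2)$. If no $e(s)$ has a zero on the unit circle, one may instead take $P=2n(n+2)$.

Then, for every $\epsilon>0$, there is a finite chain of admissible $P$-cycles that starts with $e(0)$ and ends with $e(1)$. The initial state of each cycle is reached from that of the previous one by an admissible trajectory of $P$ steps.

*Proof.* See Appendix D.

A governor that steps through this chain, with a terminal equality constraint and a horizon of one period, takes the plant from rest to rest. It can also hold the plant on any cycle of the chain indefinitely. The same motion works for every corridor width, so its duration is independent of that width. The theorem assumes neither minimum phase nor accessibility inside the corridor.

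**Remark 2 (Continuous Time).** Replace the shifts in (5) by time derivatives, and assume that $\partial_\eta q$ is invertible along the path. Set $y^0=\gamma(s)$ and hold $s^{(\nu)}$ constant over short intervals of length $\tau$. If $(A,B)$ is the linearization of the resulting reduced system, its sampled version satisfies
$$[A_\tau-I\;\;B_\tau]=\Big(\int_0^\tau e^{tA}\,dt\Big)[A\;\;B].$$
Hence $0,1\notin\Sigma$ for small $\tau$, and Appendix D applies to the sampled reduced system. Away from the endpoints, the position then lies on the path at *every instant*.

## VI. Examples

### A. A Pendubot

Let $\alpha$ be the angle of the first link of a Pendubot from the horizontal, and let $\theta$ be the angle of the second link from the upright. With $u=\ddot\alpha$ as input and positive constants $a,l,g$,
$$\ddot\theta=a\Big[\Big(g+l\tfrac{d^2}{dt^2}\sin\alpha\Big)\sin\theta-l\Big(\tfrac{d^2}{dt^2}\cos\alpha\Big)\cos\theta\Big].$$
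Consider the equilibria with $\theta=0$ and $\alpha\in[-\pi/2,\pi/2]$. Their linearizations are $\ddot\alpha=u$ and $\ddot\theta=ag\theta+(al\sin\alpha)u$. These are controllable except at $\alpha=0$, a known singularity of this robot [20].

After sampling with period $\tau$, the uncontrollable modes at $\alpha=0$ are $e^{\pm\tau\sqrt{ag}}$, so no LQR terminal controller exists there. Theorems 1–3 apply with $P=48$. They give a PathFG that raises the first link from hanging to upright while keeping the second link arbitrarily close to vertical.

### B. Equilibrium References Are Not Enough

Consider the vehicle $y^+=u$, $\eta^+=2\eta-y$ in $\mathbb R^d$, with $d\ge2$, and the corridor $\gamma(s)=(s,s^2,\dots,s^d)$. Theorem 4 applies. Inside the corridor, the dynamics are
$$s^+=v,\qquad\eta^+=2\eta-\gamma(s), \tag{6}$$
with $n=d+1$ states.

**Proposition 1.** Every equilibrium of (6) is regular and $n$-accessible. However:

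1. no bounded trajectory leaves an equilibrium, and no equilibrium is interior to a bounded control-invariant set;
2. every stabilizable cycle has period at least $n-1$.

*Proof.* The only uncontrollable mode is 2. The Jacobian determinant of $\varphi_n$ with respect to the inputs is a nonzero multiple of the Vandermonde determinant $\det[\gamma'(v_0)\cdots\gamma'(v_{d-1})]$, which gives accessibility.

At the equilibrium $s=\sigma$, the function $\psi:=\eta_2-2\sigma\eta_1+\sigma^2$ vanishes, and
$$\psi^+=2\psi-(s-\sigma)^2.$$
Thus $\psi$ diverges if it is ever negative. This proves the first claim.

Along a cycle of period $T<d$, some nonzero vector is orthogonal to every $\gamma'(s_k)$. It defines an uncontrollable mode $2^T$, which proves the second claim. ∎

So the terminal ingredients of [1] exist at no equilibrium of (6), and the period in Theorem 2 must grow with the dimension.

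### C. Regularity Cannot Be Dropped

Let $x^+=x+xu+u^2$ with $|u|\le1/2$. Every $(x,0)$ is an accessible equilibrium, and its linearization is controllable unless $x=0$, where $\Sigma=\{1\}$. The half-line $x\ge0$ is invariant, so no controller moves the plant from $1$ to $-1$.

## VII. Conclusion

For smooth plants with regular, accessible equilibria, the terminal ingredients needed by the PathFG can always be obtained on arbitrarily small periodic references. Under the hypotheses of Theorem 2, the required horizon depends only on the dimensions. Open questions include sharp arrival times and disturbance margins, the optimal period, and uncontrollable modes at 1, which occur for nonholonomic vehicles.

## Appendix

### A. Proof of Theorem 1

The proof has three parts. We show that unstabilizable cycles are rare, assign local periods that avoid resonance, and build the lift over a triangulation.

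**Lemma 1.** Let $e$ be stabilizable or $M$-accessible, and let $T\ge T_0$. Near the constant cycle at $e$, the set $Z_T$ of unstabilizable $T$-cycles has Hausdorff dimension at most $mT-m-1$. If $e$ is $M$-accessible and $0\notin\Sigma(e)$, the same holds for the cycles that are not controllable.

*Proof.* If $e$ is stabilizable, $Z_T$ is empty nearby. Suppose that $e$ is $M$-accessible, and let $\mu(x,w)$ be a minor of $\partial_w\varphi_M$ with a $w$-derivative that is nonzero near the constant trajectory.

Split the first $T_0$ inputs into $n+m+1$ blocks $w^0,w^1,\dots$ of length $M$. Suppose that $\mu(x_{jM},w^j)\ne0$ for some $j$. Then block $j$ can cancel any perturbation in the linearized dynamics, so the cycle is stabilizable. If also $0\notin\Sigma(e)$, then $[\partial_xf\;\;\partial_uf]$ is onto near $e$. Full rank therefore persists after block $j$, and the cycle is controllable.

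It remains to bound the set of $(x,w)$ at which all these minors vanish. At such a point, and for each $j$, take a $w$-derivative of $\mu$ of least order that is nonzero at $(x_{jM},w^j)$. Removing one differentiation gives a multi-index $\beta_j$ such that
$$h_j:=(\partial_w^{\beta_j}\mu)(x_{jM},w^j)$$
vanishes at the point but has a nonzero derivative with respect to some entry of $w^j$.

The function $h_j$ does not depend on later blocks. The Jacobian of the $h_j$ with respect to the chosen entries is thus triangular and invertible. So the point lies on a submanifold of $\mathbb R^{n+mT}$ of codimension $n+m+1$. There are countably many choices of the $\beta_j$ and of the entries, and each submanifold has dimension $mT-m-1$. ∎

The regular equilibria that are stabilizable or $M$-accessible form an $m$-dimensional manifold. Triangulate it, and let $K$ be a finite subcomplex containing $\mathcal R$.

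**Lemma 2.** After subdividing $K$, and in case B discarding the simplices that are not faces of a simplex meeting $\mathcal R$, one can assign to each simplex $\sigma$ a divisor $T(\sigma)\ge T_0$ of $P$ such that

1. $T(\sigma')$ divides $T(\sigma)$ whenever $\sigma'$ is a face of $\sigma$;
2. $\lambda^{T(\sigma)}\ne1$ for all $e\in\sigma$ and $\lambda\in\Sigma(e)$.

These properties can be achieved on arbitrarily fine subdivisions.

*Proof.* In case B, the hypothesis on $P$ holds on a neighborhood of $\mathcal R$, so take $T(\sigma)=P$.

In case A, let $\Pi$ be the set of prime factors of $P$. Call $\pi\in\Pi$ *blocked* at $e$ if $\Sigma(e)$ contains a root of unity whose order is a product of at most $m+1$ distinct elements of $\Pi$, one of which is $\pi$.

The set $\Sigma(e)$ has at most $n$ elements, and each blocks at most $m+1$ primes. So some prime in $\Pi$ is unblocked at $e$. Being unblocked is an open condition, since it consists of finitely many full-rank conditions.

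By the Lebesgue number lemma, after a fine enough subdivision each vertex can be labeled by a prime that is unblocked on every simplex containing that vertex. Let $T(\sigma)$ be the product of the distinct labels of the vertices of $\sigma$. The first property is immediate.

Suppose that $\lambda^{T(\sigma)}=1$ with $\lambda\in\Sigma(e)$ and $e\in\sigma$. Regularity gives $\lambda\ne1$. The order of $\lambda$ is therefore a product of between 1 and $m+1$ labels of $\sigma$. These labels are blocked at $e$, a contradiction. ∎

Take the subdivision so fine that every simplex meeting $\mathcal R_0$ consists of stabilizable equilibria. On these simplices and their faces, use the constant cycles.

We extend the lift to the remaining simplices by induction on dimension. The induction hypothesis is that there are continuous maps on the current skeleton, arbitrarily close to the constant cycles, whose values on each simplex $\sigma$ are stabilizable $T(\sigma)$-cycles.

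Fix a new simplex $\sigma$ and put $T=T(\sigma)$. The set
$$\mathcal M_T:=\{(x,w):\varphi_T(x,w)=x,\ \operatorname{rank}[\partial_x\varphi_T-I\;\;\partial_w\varphi_T]=n\}$$
is a manifold of dimension $mT$, and it contains every stabilizable $T$-cycle.

It also contains the constant cycle at each $e\in\sigma$. Indeed, $T\ge n$, so the range of $\partial_w\varphi_T$ is the controllable subspace of $(A,B)$. On the quotient by this subspace, $A^T-I$ is invertible by Lemma 2. Hence there is a smooth tubular retraction onto $\mathcal M_T$ defined near the compact set of these constant cycles.

On $\partial\sigma$, the lift is already defined. By Lemma 2, its values there are stabilizable $T$-cycles. Extend its difference from the constant cycles radially to $\sigma$, making it zero at the barycenter, and apply the retraction. This gives a continuous extension $\sigma\to\mathcal M_T$, as close to the constant cycles as desired. For a vertex, simply start from its constant cycle.

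The set $Z_T$ is closed in $\mathcal M_T$, and by Lemma 1 it has codimension at least $m+1>\dim\sigma$ near these cycles. General position therefore moves the extension off $Z_T$ by an arbitrarily small change that leaves $\partial\sigma$ fixed. Explicitly, the preimage of $Z_T$ is a compact subset of the interior of $\sigma$. Smooth the map near this preimage, add a small constant vector multiplied by a cutoff function equal to 1 there, and retract. By the dimension bound, the small vectors for which the result still meets $Z_T$ form a null set.

This completes the induction. Every $T(\sigma)$ divides $P$, so the result is a continuous family of stabilizable $P$-cycles.

For the last assertion, triangulate the open set of regular, $M$-accessible equilibria with $0\notin\Sigma$. Then repeat the proof with "controllable" in place of "stabilizable." ∎

### B. Proof of Theorem 2

The following local result is a version of the orbit theorem (compare [13]) with a bound on the number of steps. We use standard facts about germs of complex analytic sets [21].

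**Lemma 3.** Let $f$ be analytic and $0,1\notin\Sigma(e)$. There is an analytic submanifold $Y$ through $\bar x$ such that

A) $f(x,u)\in Y$ for all $(x,u)$ near $e$ with $x\in Y$;

B) every equilibrium near $e$ has its state in $Y$;

C) $e$ is $2n$-accessible for the plant restricted to $Y$.

Properties A and C determine the germ of $Y$.

*Proof.* Translate $e$ to the origin. By a linear feedback, which affects none of the claims, assume that $A$ has neither 0 nor 1 as an eigenvalue. Complexify all maps. Each $f(\cdot,u)$ with $u$ small is then a local biholomorphism.

*Step 1: Construction of $Y$.* In the ring of convergent power series in $x$, let
$$I_M:=\{g:g(\varphi_M(0,w))\equiv0\}.$$
Each $I_M$ is prime, being the kernel of a homomorphism into an integral domain. Prepending a zero input shows that $I_{M+1}\subseteq I_M$. Moreover,
$$g\in I_{M+1}\iff\text{every coefficient of }g(f(x,u))\text{ in powers of }u\text{ lies in }I_M. \tag{7}$$
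So once two consecutive ideals agree, all later ones do. The ring has Krull dimension $n$, and hence $I_n=I_{n+1}$.

Let $Y$ be the irreducible germ defined by $I_n$. It is the smallest analytic germ containing the states $\varphi_n(0,w)$. By (7) and the identity theorem on $Y$, the map $f(\cdot,u)$ sends $Y$ into itself for small $u$.

*Step 2: $Y$ is smooth.* A local biholomorphism that sends a pure-dimensional analytic set into itself sends singular points to singular points. If 0 were singular, all states $\varphi_n(0,w)$ would lie in the singular locus of $Y$. This contradicts minimality.

Since $I_n$ is invariant under conjugation, $Y$ is the complexification of a real analytic submanifold. This proves A.

The restriction of $A$ to $T_0Y$ has no eigenvalue 1. By the implicit function theorem, $f(\cdot,u)$ has a fixed point in $Y$ near 0 for each small $u$. Its fixed point near 0 in the ambient space is unique, which proves B.

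*Step 3: An invariant plane field.* From now on, take $Y$ as the state space, and let $k=\dim Y$. No nonzero germ vanishes on all the states $\varphi_n(0,w)$. We may assume $k\ge1$. Below, "generic" means outside a proper analytic subset.

Let $R_M(y,w)$ be the range of $\partial_w\varphi_M$ along the trajectory that has input $w$ and *ends* at $y$. Let $r_M$ be its generic dimension. Prepending an input can only enlarge this space, so $r_M$ is nondecreasing.

If $r_{M+1}=r_M$, then generically the columns belonging to the first input lie in the span of those belonging to the next $M$ inputs. This remains true when further inputs are appended, so the sequence is constant from then on. Thus $r_M=r$ for all $M\ge k$, for some $r\le k$.

Take words $w',w$ of length $k$, and let $y=\varphi_k(x,w)$. The space $R_{2k}(y,(w',w))$ contains both $R_k(y,w)$ and $\partial_x\varphi_k(x,w)R_k(x,w')$. All three spaces generically have dimension $r$, so they coincide.

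It follows that $D(x):=R_k(x,w')$ does not depend on generic $w'$. It is a meromorphic field of $r$-planes. Comparing words of lengths $k$ and $k+1$ gives
$$\partial_xf(x,u)\,D(x)=D(f(x,u)),\qquad\operatorname{Im}\partial_uf(x,u)\subseteq D(f(x,u)). \tag{8}$$
By continuity, (8) holds whenever $D$ is holomorphic at both $x$ and $f(x,u)$.

The points at which $D$ has no holomorphic extension form a proper analytic subset. This subset is forward invariant, because (8) extends $D$ to $x$ whenever $D$ extends to $f(x,u)$. It therefore cannot contain 0, or it would contain every $\varphi_n(0,w)$. So $D$ is holomorphic near 0.

*Step 4: Accessibility.* Through each point of some open set passes an $r$-dimensional integral manifold of $D$, namely a local image of $w\mapsto\varphi_k(x,w)$. Hence $D$ is involutive on that set, and by analyticity it is involutive near 0.

By (8), the map $w\mapsto\varphi_n(0,w)$ is tangent to $D$. Its image therefore lies in the leaf through 0. Minimality forces this leaf to be open, so $r=k$.

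Consequently, some $k\times k$ minor $\mu(x,w)$ of $\partial_w\varphi_k$ is not identically zero. One of its coefficients in powers of $w$ is a nonzero germ in $x$. Thus $\mu(\varphi_n(0,w'),w)\not\equiv0$. This is a minor of the input Jacobian of $\varphi_{n+k}(0,\cdot)$, and $n+k\le2n$, which proves C.

Finally, suppose that two analytic submanifolds satisfy A and C. The states reachable in $2n$ steps lie in both, and they fill open subsets of each arbitrarily near $\bar x$. The two germs therefore coincide. ∎

Write $Y_e$ for this manifold. If $e'$ is an equilibrium near $e$, its state lies in $Y_e$ by B. Properties A and C hold for $Y_e$ at $e'$, since they are open. By uniqueness,
$$Y_{e'}=Y_e\quad\text{near the state of }e'. \tag{9}$$
So $\dim Y_e$ is constant on the connected set $\mathcal R$. It equals $n$ at an accessible equilibrium, and hence everywhere. Property C now proves Theorem 2. ∎

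### C. Proof of Theorem 3

Suppose that plan $j$ is feasible. Then $s_j$ belongs to the closed set in (4), so $s_{j+1}\ge s_j$ is well defined. By (2), the shifted plan is feasible for $e_{j+1}$. Induction proves the first claim.

Let $J_j\ge0$ be the cost of plan $j$, and let $\ell_j$ be its first stage cost. The sequence $s_j$ converges, so $\|e_{j+1}-e_j\|\to0$. All plans lie in a compact set, on which $\ell$ and $V$ are uniformly continuous. Comparing with the shifted plan and using (2) gives
$$J_{j+1}\le J_j-\ell_j+o(1). \tag{10}$$
Since $J_j\ge0$, we have $\liminf\ell_j=0$. Along a subsequence, therefore, $V(x_{jP},e_j)\to0$. The second solver condition then gives, along this subsequence,
$$V(\xi_{N|j},e_j)\le J_j\le V(x_{jP},e_j)\to0.$$

By uniform continuity, there is $\delta>0$ such that $V(\xi,p(s))\le c/2$ and $|s'-s|\le\delta$ imply $V(\xi,p(s'))\le c$. Hence $s_{j+1}\ge\min\{1,s_j+\delta\}$ for infinitely many $j$. This proves the second claim.

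Once $s_j=1$, the error term in (10) vanishes, and so $\ell_j\to0$. For all large $j$, we have $\ell_j\le J_j\le V(x_{jP},p(1))\le C\ell_j$ with a constant $C>1$. Thus $J_{j+1}\le(1-1/C)J_j$.

If the loop starts with $s=1$ close enough to the cycle, these inequalities hold from the first update, because $J_j$ is nonincreasing. Smoothness of $f$ extends the estimates to the samples within each period. This proves the third claim. ∎

### D. Proof of Theorem 4

Substitute $y^i=\gamma(s^i)$ and $u=\gamma(v)$ into (5), with $(s^i)^+=s^{i+1}$ and $(s^{\nu-1})^+=v$. This defines an analytic *reduced plant* with one input and at most $n$ states. Each of its trajectories gives a trajectory of (5) whose position lies on the curve $\gamma$.

The family $e(s)$ corresponds to equilibria $e'(s)$ with $s^i=v=s$, whose states form an embedded arc. The delay chain is controllable and does not depend on $\eta$. Hence every uncontrollable mode at $e'(s)$ is an eigenvalue of $\partial_\eta q$. In particular, $0,1\notin\Sigma(e'(s))$.

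Apply Lemma 3 at each $e'(s)$. By (9), the resulting germs fit together along the compact arc into one submanifold $Y$, which is invariant near these equilibria. A tubular neighborhood of the arc in $Y$ is diffeomorphic to an open subset of $\mathbb R^k$, with $k\le n$.

For the plant restricted to $Y$, every $e'(s)$ is $2n$-accessible. Its uncontrollable modes are among those of the reduced plant, since the tangent space of $Y$ is invariant and contains the controllable subspace.

Theorem 1, with $m=1$ and $M=2n$, now gives a continuous family of controllable $P$-cycles $(\hat x_s,\hat w_s)$ in $Y$, as close to $e'(s)$ as desired. By the implicit function theorem and compactness, there is $\delta>0$ such that, whenever $|s-s'|\le\delta$, a word close to $\hat w_s$ steers $\hat x_s$ exactly to $\hat x_{s'}$ in $P$ steps. A partition of $[0,1]$ with mesh at most $\delta$ gives a finite chain of cycles.

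For sufficiently small accuracy and $\delta$, these cycles and transfers are admissible for (5). Indeed, the path parameter can leave $[0,1]$ only slightly, and the position is then within $\epsilon$ of an endpoint.

Finally, the linearizations of (5) at $e(0)$ and $e(1)$ are controllable, and $P\ge n$. At either end, any two states sufficiently near the equilibrium can therefore be joined in $P$ steps while staying within $\epsilon$ of it. Choose the accuracy of the lift small enough for this to apply, and add $e(0)$ and $e(1)$ to the ends of the chain. ∎
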